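# Ranking Ace Architectures on Low-Order Landscapes with a Dimension-Free Number of Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Performance rankers in Neural Architecture Search (NAS) are trained on very few labels and then asked to find the top of a huge search space. We determine how many labels this takes on low-order landscapes. In this model, an architecture consists of $m$ decisions with $b$ options each, and accuracy is an arbitrary sum of terms involving at most $q$ decisions. For fixed $b$ and $q$ and exact labels, we prove that $\tilde\Theta(\log^q(1/\varepsilon))$ labels are necessary and sufficient to rank first, with constant probability, an architecture from the best $\varepsilon$ fraction. The bound does not depend on $m$, although the landscape has $\Theta(m^q)$ free parameters. It needs no sparsity or margin, and all labels are requested in one round. In contrast, any fixed positive value of Kendall's tau requires $\Omega(m^q)$ labels. The main tool is a geometric theorem: there is a random subset of $[b]^m$ of linear rank $\tilde O(L)$ that meets each given set of density $e^{-L}$ with probability at least $4/5$. This rank is optimal up to logarithmic factors. Our bounds count labels, not computation.

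## 1 Introduction

Predictor-based NAS trains a few architectures, fits a ranker to their accuracies, and uses the ranker to select from the whole search space (Wen et al., 2020; White et al., 2021). Every label costs a training run, so the number of labels is the main expense.

Zhang et al. (2021) argue that such a ranker should be judged by the head of its list. They replace Kendall's tau (KdT) with Normalized Discounted Cumulative Gain (NDCG). Their method, AceNAS, reaches roughly the best thousandth of a benchmark from about a hundred labels. Their theorems relate the NDCG of a given ranker to its top-$k$ accuracy, but do not address what a good ranker costs. This leaves a basic question: *how much cheaper is it to get the head of the list right than to get the whole list right?*

Without structure, nothing improves on random search, which needs about $1/\varepsilon$ labels to reach the best $\varepsilon$ fraction. A standard structural assumption is that decisions interact in groups of at most $q$. Fitting such a model takes $\Theta(m^q)$ labels, which is expensive already for $q=2$. We show that both costs can be avoided.

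Two difficulties arise. Firstly, the target is a rank rather than a value. Coefficients may have very different magnitudes, so an excellent approximation of the accuracy can still misplace the top. Secondly, with a budget independent of $m$, the learner cannot even identify which decisions matter. We resolve both by learning the landscape *exactly* on a random set of small linear rank. The set is built to meet any sufficiently dense target, whatever its shape.

Our contributions are as follows. They assume order-$q$ accuracy and exact labels, with $b$ and $q$ fixed.

- We show that $\tilde O(\log^q(K/\varepsilon))$ non-adaptive labels fill the first $K$ positions with architectures from the best $\varepsilon$ fraction, provided that this fraction has at least $2K$ members. For $K=1$, no adaptive method does better by more than a power of $\log\log(1/\varepsilon)$.
- We show that a constant KdT costs $\Omega(m^q)$ labels. The gap between the two objectives is therefore unbounded.
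- We construct hitting sets of nearly optimal linear rank. They also give dimension-free, though larger, label bounds for comparison feedback and for noisy labels.

## 2 Related works

**Assessment of performance rankers.** NDCG is due to Järvelin and Kekäläinen (2002), and Zhang et al. (2021) brought it to NAS. Ning et al. (2021) assess a ranker by the best normalized true rank among its top picks. The same criterion is known in combinatorial optimization as the domination ratio (Alon et al., 2004). There the objective is given and running time is scarce. Here the objective is hidden and labels are scarce.

**Low-order surrogates.** Low-degree polynomials are common models for discrete black-box objectives (Hazan et al., 2018; Baptista and Poloczek, 2018). The guarantees of Hazan et al. recover the polynomial under a sparsity assumption, with a label count that grows with $m$. For linear objectives over arbitrary Boolean families, Cohen-Addad et al. (2025), building on Kane et al. (2019), find the optimum with polynomially many comparisons in the number of features. We use their theorem in Section 5.

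**Random embeddings.** Optimizing in a random subspace was proposed by Wang et al. (2016). Nayebi et al. (2019) tie coordinates together by hashing, and Papenmeier et al. (2023) apply this to categorical spaces. The guarantees for these embeddings assume a small effective dimension.

The closest technical antecedent is the work of Amireddy et al. (2024) on local correction. They use hypercontractivity to show that randomly tied subcubes sample the Boolean cube, and our Lemma C.1 is a version of that argument for small densities. Tying alone needs rank of order $L^2$ to meet sets of density $e^{-L}$, which would double our exponent. The new step is the reduction to rank $\tilde O(L)$ for arbitrary targets. It is inspired by two-level perfect hashing (Fredman et al., 1984). We are not aware of an earlier matching, dimension-free label bound for general low-order landscapes.

## 3 The label cost of ranking aces

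### 3.1 Problem formulation

An architecture is a string $x\in[b]^m$, where $b\ge2$. The search space is a known nonempty set $\mathcal A\subseteq[b]^m$, for example the architectures that meet a latency constraint. Write $n=|\mathcal A|$, and let $\beta=n/b^m$ be its density.

The accuracy has **order $q$** if
$$
\mathrm{Acc}(x)=\sum_{I\subseteq[m],\ |I|\le q} g_I(x_I)
$$
for some real functions $g_I$. We assume $q\ge1$ and place no restriction on the $g_I$.

A label is the value $\mathrm{Acc}(x)$ at an architecture $x\in\mathcal A$ chosen by the learner. The learner outputs a ranker $f$, which lists $\mathcal A$ by decreasing score. The notation $\tilde O$ hides powers of the logarithm of its argument and constants depending on $b$ and $q$.

### 3.2 Aces, NDCG and Kendall's tau

**Definition 3.1.** For $0<\varepsilon<1$, let $a_\varepsilon$ be the accuracy of the $\lceil\varepsilon n\rceil$-th best architecture in $\mathcal A$. An architecture $x\in\mathcal A$ is an **$\varepsilon$-ace** if $\mathrm{Acc}(x)\ge a_\varepsilon$.

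Suppose that the first $K$ architectures of a list are $\varepsilon$-aces. Then NDCG truncated at position $K$ equals 1 for every nonnegative, nondecreasing relevance scale that reaches its positive maximum at $a_\varepsilon$. Moreover, with probability at least $1-\varepsilon N$, each of these $K$ architectures is at least as good as all of $N$ independently sampled ones.

For independent uniform $x,x'\in\mathcal A$, define
$$
\mathrm{KdT}(f)=\mathbb E\big[\operatorname{sign}(f(x)-f(x'))\,\operatorname{sign}(\mathrm{Acc}(x)-\mathrm{Acc}(x'))\big].
$$

### 3.3 Theoretical analysis

For $L\ge1$ and a sufficiently large absolute constant $C$, put
$$
D(L)=\big\lceil C\,b^4L\ln^6(2bL)\big\rceil .
$$

**Theorem 3.2.** Let $K\ge1$, $\varepsilon n\ge2K$, $0<\delta<1$ and $L=\ln\frac{4K}{\varepsilon\beta}$. There is a randomized learner that requests at most
$$
\lceil\log_2(1/\delta)\rceil\,\big(D(L)+1\big)^q
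$$
exact labels, all in one round, with the following guarantee. For every accuracy of order $q$, with probability at least $1-\delta$, the first $K$ architectures of its ranker are $\varepsilon$-aces.

The search space enters the bound only through its density $\beta$. Without constraints, $\beta=1$ and the bound is independent of $m$. The next theorem shows that the exponent $q$ is optimal.

**Theorem 3.3.** Let $\mathcal A=[b]^m$. Suppose that $m_0=\lfloor\log_b(1/\varepsilon)\rfloor\le m$ and $M=\binom{m_0}{q}\ge5$. Consider an adaptive randomized learner that uses at most $k$ exact labels and, for every accuracy of order $q$, outputs an $\varepsilon$-ace with probability at least $1/2$. Then
$$
k\ge\frac{M}{32\ln(40M)}.
$$

Thus, on a large product space, the best quantile that $k$ labels can guarantee is $\exp(-\tilde\Theta(k^{1/q}))$. Random search reaches a quantile of order $1/k$. Rank correlation behaves differently.

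**Theorem 3.4.** Let $\mathcal A=[b]^m$, $m\ge q$ and $M=\binom mq(b-1)^q$. For every adaptive randomized learner with at most $k$ exact labels, there is an accuracy of order $q$ on which
$$
\mathbb E[\mathrm{KdT}(f)]\le\sqrt{\frac{2k}{M}}+\frac{4k+16}{M}.
$$

Fix the budget of Theorem 3.2 and let $m$ grow. The head of the list can still be filled with aces, while the KdT that any learner can guarantee tends to zero. All proofs are in Appendix C.

## 4 Learning to rank aces on a hitting set

The learner has two stages. It first draws a random set of architectures without looking at any label. It then interpolates the accuracy on that set.

### 4.1 Hitting sets of low rank

For a nonempty set $H$ of strings, let $\operatorname{rank}(H)$ be the dimension of the space of functions on $H$ spanned by the constant $1$ and the indicators $\mathbf 1[x_i=a]$.

**Theorem 4.1.** For all $m\ge1$, $b\ge2$ and $L\ge1$, there is a random set $H\subseteq[b]^m$ that always has rank at most $D(L)$ and satisfies
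$$
\Pr[H\cap S\ne\varnothing]\ge\tfrac45
$$
for every fixed $S\subseteq[b]^m$ of density at least $e^{-L}$.

The dependence on $L$ is nearly optimal. A set of rank $D$ has at most $2^D$ elements, by (R3) below. If $b^m\ge e^L$, it meets a uniformly random set of size $\lceil e^{-L}b^m\rceil$ with probability at most $2^{D+1}e^{-L}$. Hence $D\ge L/\ln2-2$ is necessary.

**Random tying.** A tying of width $w$ on a coordinate set $I$ is the random map
$$
\tau:[b]^w\to[b]^I,\qquad \tau(z)_i=\pi_i(z_{h(i)}).
$$
The indices $h(i)\in[w]$ and the permutations $\pi_i$ of $[b]$ are all independent and uniform. Write $w(\ell)=\lceil(200b\ell)^2\rceil$.

**Construction.** Set
$$
\begin{gathered}
w=w(L),\qquad \Lambda=2L+2,\qquad T=\lceil\Lambda\ln(20w)\rceil,\qquad \eta=\frac{\Lambda}{4T},\\
s=\ln(240T),\qquad \ell_0=\frac{s\ln b+1}{\eta},\qquad J=\lceil\ln(20T)\rceil .
\end{gathered}
$$

1. Draw a tying $\tau:[b]^w\to[b]^m$, and let $I_0=[w]$.
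2. For $t=1,\dots,T$, form a block $B_t$ by including each element of $I_{t-1}$ independently with probability $1/\Lambda$. Let $I_t=I_{t-1}\setminus B_t$.
3. Let $H_t\subseteq[b]^{B_t}$ be the union of the images of $J$ independent tyings of width $w(\ell_0)$.
4. Output $H=\tau\big(H_1\times\dots\times H_T\times\{1\}^{I_T}\big)$.

A target of density $e^{-L}$ constrains the coordinates by at most $L$ nats in total. A random block carries only logarithmically many of them, so a narrow tying suffices there. Each block is a fixed fraction of the *remaining* coordinates, because some constraints, such as parity checks, become visible only near the end.

### 4.2 Interpolation

Rank has three elementary properties.

- **(R1)** It is subadditive under unions and Cartesian products.
- **(R2)** It does not increase under a tying, since each indicator of $\tau(z)$ is an indicator of $z$. In particular, the image of a tying of width $w$ has rank at most $bw$.
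- **(R3)** If $H\subseteq[b]^m$ has rank at most $D$, then $|H|\le2^D$. Moreover, every function of order $q$ on $H$ is a linear combination of at most $U=(D+1)^q$ known $0/1$ features.

For (R3), choose a basis of the function space among the indicators. This is possible because their span contains the constant. The values of these at most $D$ indicators determine all other indicators, and hence determine $x$. A function of order $q$ is a polynomial of degree at most $q$ in the basis indicators, and its monomials are the required features.

The learner trains architectures whose feature vectors form a basis for the feature vectors of $H\cap\mathcal A$. Their labels determine the accuracy everywhere on $H\cap\mathcal A$. The learner ranks this set exactly and places all other architectures after it.

## 5 Evaluation

We examine the method theoretically, first under weaker feedback and then with parts of the design removed.

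### 5.1 Weaker labels

A ranker that uses only the order of its labels is unaffected by an unknown increasing transformation of the accuracy.

**Corollary 5.1.** In Theorem 3.2, let $K=1$. Suppose that $\mathrm{Acc}=\varphi\circ g$, where $g$ has order $q$ and $\varphi$ is unknown and strictly increasing. An $\varepsilon$-ace can be found with probability at least $1-\delta$ using $\tilde O(L^{q+1})\lceil\log_2(1/\delta)\rceil$ adaptive pairwise comparisons in expectation.

**Corollary 5.2.** In Theorem 3.2, suppose only that $|\mathrm{Acc}-g|\le\xi$ on $\mathcal A$ for some $g$ of order $q$. Suppose also that every training run adds independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$. Put $D=D(L)$, $U=(D+1)^q$ and $R=\lceil\log_2(1/\delta)\rceil$. For every $\Delta>0$,
$$
RU\left\lceil\frac{8\sigma^2U\,(D+\ln(2R/\delta))}{\Delta^2}\right\rceil
$$
non-adaptive labels suffice for the following guarantee. With probability at least $1-2\delta$, each of the first $K$ architectures has accuracy at least $a_\varepsilon-\Delta-2(U+1)\xi$.

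We do not claim that these two bounds are tight.

### 5.2 Ablation study

**Without blocks.** Let $b=2$, and let $S$ fix the values of $j$ coordinates. If a tying sends these coordinates to only $j-c$ distinct indices, its image meets $S$ with probability $2^{-c}$. By the birthday bound, success probability $4/5$ requires width $\Omega(j^2)$. A single tying followed by interpolation would therefore use about $L^{2q}$ labels.

**Without a designed training set.** Once decisions interact, independent random labels give essentially no worst-case advantage over random search in high dimension.

**Proposition 5.3.** Fix $b$, $q\ge2$, $k\ge1$ and $\varepsilon$, and let $\mathcal A=[b]^m$. Suppose that for arbitrarily large $m$ there is a learner that receives exact labels of $k$ independent uniform architectures and, for every accuracy of order $q$, outputs an $\varepsilon$-ace with probability at least $1/2$. Then $\varepsilon\ge k^{-1-o(1)}$, where $o(1)$ refers to $k\to\infty$.

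This proposition does not cover iterative sampling as used in AceNAS.

## 6 Conclusion

On order-$q$ landscapes over a product space, reaching the best $\varepsilon$ fraction costs $\tilde\Theta(\log^q(1/\varepsilon))$ exact labels, whereas a constant Kendall's tau costs $\Omega(m^q)$. This gives a sharp sense in which the head of a ranking is cheaper than the whole.

The construction is not yet a practical algorithm. Its constants are large, and it scores up to $2^{D(L)}$ candidates per hitting set. It remains open whether rank $O(L)$ suffices in Theorem 4.1, and whether comparisons can achieve the exponent $q$.

## A Definitions of notations

| Symbol | Meaning |
|---|---|
| $m,\ b,\ q$ | Number of decisions, options per decision, interaction order |
| $\mathcal A,\ n,\ \beta$ | Search space, its size, its density |
| $\varepsilon,\ a_\varepsilon$ | Target quantile and its accuracy |
| $k,\ K$ | Number of labels, number of list positions to fill |
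| $L$ | Logarithm of the inverse target density |
| $D(L),\ U$ | Bounds on the rank and on the number of features |
| $\mathsf H$ | Shannon entropy in nats |

## B Pseudo-code of the learner

**Input:** $\mathcal A,q,\varepsilon,K,\delta$. **Output:** a ranker $f$.

1. Set $L=\ln(4K/(\varepsilon\beta))$ and $R=\lceil\log_2(1/\delta)\rceil$.
2. Draw independent sets $H^{(1)},\dots,H^{(R)}$ as in Section 4.1.
3. For each $j$, choose architectures in $H^{(j)}\cap\mathcal A$ whose feature vectors from (R3) form a basis for the feature vectors of that set.
4. Train all chosen architectures.
5. On each $H^{(j)}\cap\mathcal A$, define $f$ by linear interpolation of the labels. Give all remaining architectures a lower score.

## C Proof of theorems

### C.1 Proof of Theorem 4.1

The proof uses two lemmas. The first relies on the General Hypercontractivity Theorem (O'Donnell, 2014, Chapter 10), which we state for the uniform measure on $[b]^I$. Let $N_\rho$ be the operator that multiplies the degree-$j$ part of the orthogonal decomposition of a function by $\rho^j$. For $p>2$ and $0\le\theta\le(p-1)^{-1/2}\,b^{-(1/2-1/p)}$, every function $F$ satisfies
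$$
\|N_\theta F\|_2\le\|F\|_{p/(p-1)}. \tag{1}
$$

**Lemma C.1.** Let $\ell\ge1$, and let $S\subseteq[b]^I$ have density $\mu\ge e^{-\ell}$. For a tying $\tau$ of width $w(\ell)$, the set $\tau^{-1}(S)$ has density at least $\mu/2$ with probability at least $19/20$.

*Proof.* Write $w=w(\ell)$ and $F=\mathbf 1_S$, and let $Z$ be the density of $\tau^{-1}(S)$. For each fixed $z$, the string $\tau(z)$ is uniform. Hence $\mathbb EZ=\mu$.

Fix $z,z'\in[b]^w$ that agree on a fraction $a$ of their coordinates. The pairs $(\tau(z)_i,\tau(z')_i)$ are independent over $i$. Each is a uniform pair of equal symbols with probability $a$, and otherwise a uniform pair of distinct symbols. The corresponding transition operator on $[b]$ multiplies mean-zero functions by
$$
\rho=\frac{ba-1}{b-1}.
$$
Therefore
$$
\mathbb EZ^2=\mathbb E_{z,z'}\langle F,N_\rho F\rangle\le\mathbb E_{z,z'}\big\|N_{\sqrt{|\rho|}}F\big\|_2^2 .
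$$

We claim that
$$
\big\|N_{\sqrt{|\rho|}}F\big\|_2^2\le\mu^{2-2b|\rho|}.
$$
For $\rho=0$ this is an equality. For $0<b|\rho|<1/2$, apply (1) with $p=1/(b|\rho|)$, which is allowed because $|\rho|\le1/(b(p-1))$. For $b|\rho|\ge1/2$, use the bound $\|F\|_2^2=\mu$.

It follows that $\mathbb EZ^2\le\mu^2\,\mathbb Ee^{|Y|}$, where $Y=2b\ell\rho$. For uniform $z,z'$, the variable $\rho$ is an average of $w$ independent mean-zero variables in $[-1,1]$. By the choice of $w$ and Hoeffding's lemma,
$$
\mathbb E|Y|\le\tfrac1{100},\qquad \mathbb Ee^{\pm Y}\le e^{1/20000}.
$$
Since $e^{|y|}\le2\cosh y-1+|y|$, we obtain $\operatorname{Var}Z\le0.011\mu^2$. Chebyshev's inequality gives $\Pr[Z<\mu/2]\le0.044<1/20$. ∎

For $B\subseteq I$ and $y\in[b]^B$, write $S_y=\{x\in[b]^{I\setminus B}:(y,x)\in S\}$. The second lemma shows that a random block has many assignments that nearly preserve the density of $S$. Its first step is the chain-rule argument behind Shearer's inequality.

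**Lemma C.2.** Let $\Lambda\ge1$, $0<\eta<1$ and $s>0$. Let $S\subseteq[b]^I$ have density $\mu\ge e^{-\Lambda}$. Form $B$ by including each element of $I$ independently with probability $1/\Lambda$. With probability at least $1-12e^{-s}$, the set
$$
G=\{y\in[b]^B:\ S_y\text{ has density at least }(1-\eta)\mu\}
$$
has density at least $\exp(-(s\ln b+1)/\eta)$.

*Proof.* Let $X$ be uniform on $S$. Order $I$ arbitrarily and define
$$
d_i=\ln b-\mathsf H(X_i\mid X_{<i}).
$$
Then $0\le d_i\le\ln b$ and $\sum_id_i=\ln(1/\mu)\le\Lambda$.

For a fixed $B$, let $d(B)=|B|\ln b-\mathsf H(X_B)$ be the relative entropy of $X_B$ with respect to the uniform distribution. By the chain rule, and because conditioning does not increase entropy,
$$
d(B)\le\sum_{i\in B}d_i .
$$
Using $e^u-1\le(e-1)u$ on $[0,1]$, we get
$$
\mathbb E_B\,e^{d(B)/\ln b}\le\prod_i\Big(1+\frac{(e-1)d_i}{\Lambda\ln b}\Big)\le e^{(e-1)/\ln2}<12 .
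$$
By Markov's inequality, $d(B)\le s\ln b$ with probability at least $1-12e^{-s}$.

Fix such a $B$. For $y\notin G$ we have $\Pr[X_B=y]\le(1-\eta)b^{-|B|}$. Hence $P:=\Pr[X_B\in G]\ge\eta$. Let $u$ be the density of $G$. Data processing for the event $G$ gives
$$
s\ln b\ge d(B)\ge P\ln(1/u)-\ln2\ge\eta\ln(1/u)-1 .
$$
Rearranging proves the lemma. ∎

*Proof of Theorem 4.1.* We use the construction of Section 4.1.

**Rank.** By (R1) and (R2),
$$
\operatorname{rank}(H)\le T\,J\,b\,w(\ell_0).
$$
Let $\lambda=\ln(2bL)$. Then $T=O(L\lambda)$, and each of $s$, $J$ and $1/\eta$ is $O(\lambda)$. Thus $\ell_0=O(\lambda^2\ln b)$ and $w(\ell_0)=O(b^2\lambda^4\ln^2b)$. The rank is $O(b^3\ln^2b\cdot L\lambda^6)$, which is at most $D(L)$ for a suitable $C$.

**Hitting.** Let $S_0=\tau^{-1}(S)$. By Lemma C.1, except with probability $1/20$, its density is at least $e^{-L}/2\ge e^{-\Lambda/2}$.

We reveal $B_1,H_1,B_2,H_2,\dots$ in order. At step $t$ we choose $y_t\in H_t$ so that the set $S_t=(S_{t-1})_{y_t}\subseteq[b]^{I_t}$ has density at least
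$$
(1-\eta)^te^{-\Lambda/2}. \tag{2}
$$
Since $\eta\le1/4$, we have $(1-\eta)^T\ge e^{-2\eta T}=e^{-\Lambda/2}$. Therefore (2) is always at least $e^{-\Lambda}$.

Suppose that the first $t-1$ steps have succeeded, and condition on everything revealed so far. Then $S_{t-1}$ is fixed, and $B_t$ is a fresh random subset of $I_{t-1}$.

Apply Lemma C.2 to $S_{t-1}$. Except with probability $12e^{-s}=1/(20T)$, the resulting set $G\subseteq[b]^{B_t}$ has density at least $e^{-\ell_0}$.

Now condition on $B_t$ as well. The $J$ tyings that define $H_t$ are still independent, and by Lemma C.1 each image misses $G$ with probability at most $1/20$. So $H_t$ misses $G$ with probability at most $20^{-J}\le1/(20T)$. Otherwise, take the first $y_t\in H_t\cap G$, which preserves (2). If $B_t$ is empty, the step succeeds with the empty string.

Finally,
$$
\Pr[I_T\ne\varnothing]\le w(1-1/\Lambda)^T\le\tfrac1{20}.
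$$
The total failure probability is at most
$$
\frac1{20}+T\cdot\frac{2}{20T}+\frac1{20}=\frac15 .
$$
If nothing fails, then $I_T$ is empty and $S_T$ is nonempty. This means that $(y_1,\dots,y_T)\in S_0$, so $\tau(y_1,\dots,y_T)\in H\cap S$. ∎

### C.2 Proof of Theorem 3.2

*Proof.* Consider the learner of Appendix B. By (R3), it requests at most $R(D(L)+1)^q$ labels, and $f=\mathrm{Acc}$ on every $H^{(j)}\cap\mathcal A$.

Let $S$ consist of the $\lceil\varepsilon n\rceil$ best architectures, with ties broken arbitrarily. Since $|S|\ge2K$, we can partition $S$ into $2K$ parts, each of size at least $|S|/(4K)$. Each part has density at least $\varepsilon\beta/(4K)=e^{-L}$ in $[b]^m$.

By Theorem 4.1, one set $H^{(j)}$ misses at most $2K/5$ parts in expectation. By Markov's inequality, it misses more than $K$ parts with probability at most $2/5$. Hence, with probability at least $1-(2/5)^R\ge1-\delta$, some $H^{(j)}$ contains $K$ distinct $\varepsilon$-aces. The first $K$ architectures under $f$ are then $\varepsilon$-aces. ∎

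### C.3 Proof of Theorem 3.3

*Proof.* We use a change of measure of the kind familiar from adaptive sensing (Arias-Castro et al., 2013).

Put $z_i=\mathbf 1[x_i=1]$ for $i\le m_0$, and let $\nu=\sqrt{8\ln(40M)}$. Index the coordinates of $\mathbb R^M$ by the $q$-subsets $Q$ of $[m_0]$, and define
$$
\mathrm{Acc}_c(x)=\sum_Q\Big(c_Q-\frac\nu2\Big)\prod_{i\in Q}z_i .
$$
Choose a $q$-subset $I$ uniformly, and draw $c\sim\mathcal N(\nu e_I,\mathrm{Id})$.

Except with probability $2Me^{-\nu^2/8}=1/20$, the coefficient of $I$ is positive and all other coefficients are negative. The maximizers are then exactly the strings for which $z$ has support $I$. They have density at least $b^{-m_0}\ge\varepsilon$. So every $\varepsilon$-ace is a maximizer and reveals $I$. The learner therefore yields a guess $\hat I$ with $\Pr[\hat I=I]\ge9/20$.

Fix the learner's randomness so that this inequality still holds. Each label is equivalent to one linear measurement of $c$. Orthonormalize the measurement vectors in order, discarding dependent ones, to obtain at most $k$ vectors $v_t$.

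Let $P_I$ be the law of the answers given $I$, and let $P_0$ be their law for $c\sim\mathcal N(0,\mathrm{Id})$. Given the earlier answers, $\langle v_t,c\rangle$ is $\mathcal N(\nu v_{t,I},1)$ under $P_I$ and $\mathcal N(0,1)$ under $P_0$. The chain rule for relative entropy gives
$$
\frac1M\sum_I\mathrm{KL}(P_0\|P_I)=\frac{\nu^2}{2M}\,\mathbb E_0\sum_t\|v_t\|^2\le\frac{\nu^2k}{2M}.
$$
Since $\sum_IP_0[\hat I=I]\le1$, Pinsker's and Jensen's inequalities yield
$$
\frac9{20}\le\frac1M+\sqrt{\frac{\nu^2k}{4M}}\le\frac15+\sqrt{\frac{2k\ln(40M)}{M}} .
$$
This rearranges to the claim. ∎

### C.4 Proof of Theorem 3.4

*Proof.* Take an orthonormal basis of the mean-zero functions on $[b]$. Its squared values sum to $b-1$ at each point. Multiplying basis functions over $q$ distinct coordinates gives a feature map $\phi:[b]^m\to\mathbb R^M$ with
$$
\mathbb E\phi=0,\qquad \mathbb E\phi\phi^\top=\mathrm{Id},\qquad \|\phi(x)\|^2=M .
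$$
Draw
$$
\mathrm{Acc}(x)=\frac{\langle c,\phi(x)\rangle}{\sqrt M},\qquad c\sim\mathcal N(0,\mathrm{Id}). \tag{3}
$$

Fix the learner's randomness, and let $P$ be the projection onto the span of the queried feature vectors. Orthonormalizing as in Section C.3 shows that $\mathbb E\|Pc\|^2\le k$. It also shows that, given the labels, $c$ has law $\mathcal N(Pc,\mathrm{Id}-P)$.

For fresh uniform $x,x'$, put
$$
v=\frac{\phi(x)-\phi(x')}{\sqrt M},\qquad \kappa(x,x')=\frac{\langle\phi(x),\phi(x')\rangle}{M}.
$$
Then $\mathbb Evv^\top=2\,\mathrm{Id}/M$, $\|v\|^2=2-2\kappa$ and $\mathbb E\kappa^2=1/M$. By Markov's inequality, except with probability $(4k+16)/M$, we have both $\|Pv\|^2\le1/2$ and $\kappa\le1/4$.

On that event, $\mathrm{Acc}(x)-\mathrm{Acc}(x')=\langle c,v\rangle$ is conditionally Gaussian with mean $\langle Pc,v\rangle$ and variance at least 1. The conditional expectation of its sign is therefore at most $|\langle Pc,v\rangle|$ in absolute value.

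The ranker is determined by the labels, and $\mathbb E\langle Pc,v\rangle^2\le2k/M$. So the stated bound holds on average over (3), and hence for some accuracy of order $q$. ∎

### C.5 Proofs for Section 5

*Proof of Corollary 5.1.* Cohen-Addad et al. (2025, Theorem 1.1) prove the following. For any known $\mathcal F\subseteq\{0,1\}^U$ and any unknown real linear objective, an optimum can be found with $O(U\log^2U\log|\mathcal F|)$ comparisons between members of $\mathcal F$, in expectation.

Apply this to the feature vectors of each nonempty $H^{(j)}\cap\mathcal A$. Comparisons of $\mathrm{Acc}$ are comparisons of $g$. By (R3), $U=\tilde O(L^q)$ and $\log_2|\mathcal F|\le D(L)=\tilde O(L)$. Finally, compare the at most $R$ winners. By Section C.2, the best of them is an $\varepsilon$-ace with probability at least $1-\delta$. ∎

*Proof of Corollary 5.2.* In each $H^{(j)}\cap\mathcal A$, choose a basis of feature vectors of maximum volume. By Cramer's rule, every feature vector of that set is a combination of the basis with coefficients in $[-1,1]$.

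Train each basis architecture $r=\lceil8\sigma^2U(D+\ln(2R/\delta))/\Delta^2\rceil$ times, and interpolate the averages. For an architecture in several sets, use the first one.

At each of at most $R2^D$ architectures, the estimate has bias at most $(U+1)\xi$ and Gaussian noise of variance at most $U\sigma^2/r$. All noise terms are at most $\Delta/2$ in absolute value, except with probability
$$
2R\,2^D\exp\Big(-\frac{r\Delta^2}{8U\sigma^2}\Big)\le\delta .
$$

The hitting argument of Section C.2 does not use the order of $\mathrm{Acc}$. So the sets contain $K$ aces, except with probability $\delta$. Sorting estimates with error at most $(U+1)\xi+\Delta/2$ loses at most twice that amount. ∎

*Proof of Proposition 5.3.* We may assume $\varepsilon\le1/4$. Draw the accuracy from (3), whose covariance is $\kappa$. Throughout the proof, $m\to\infty$ with the other parameters fixed.

Put
$$
u_i=\frac{b\,\mathbf 1[x_i=x_i']-1}{b-1}\in[-1,1],\qquad \rho(x,x')=\frac1m\sum_iu_i .
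$$
The kernel $\rho$ is an inner product of unit vectors. The kernel $\kappa$ is the average of $\prod_{i\in Q}u_i$ over all $q$-subsets $Q$. Comparing sampling with and without replacement gives $|\kappa-\rho^q|\le q^2/m$.

On the training points $x^1,\dots,x^k$, the Gram matrices of $\rho$ and $\kappa$ both tend to the identity in probability. The sum $\sum_j\rho(x,x^j)^2$ is at most the operator norm of the first matrix. Since $q\ge2$, it follows that, uniformly in $x$,
$$
\sum_j|\kappa(x,x^j)|\le\sum_j\rho(x,x^j)^2+\frac{kq^2}{m}\le1+o_P(1).
$$

Let $y$ be the label vector and $G$ the Gram matrix of $\kappa$. The posterior mean at $x$ is $\sum_j\kappa(x,x^j)(G^{-1}y)_j$, which is at most $(1+o_P(1))\|y\|_\infty$. The posterior variance is at most 1. Also, $\|y\|_\infty\le\sqrt{2\ln(200k)}$ with probability at least $0.99$. Consequently, for large $m$, the output $\hat x$ satisfies
$$
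\Pr[\mathrm{Acc}(\hat x)>t]\le0.03,\qquad t=\sqrt{2\ln(200k)}+4 .
$$

Draw $N=\lfloor1/(4\varepsilon)\rfloor\ge1/(8\varepsilon)$ fresh uniform architectures. If $\hat x$ is an $\varepsilon$-ace, then with probability at least $3/4$ none of them is strictly better. Hence all $N$ accuracies are at most $t$ with probability at least $3/8-0.03>1/3$.

These accuracies converge in law to independent standard Gaussians. With $\Phi$ the Gaussian distribution function, we obtain $\Phi(t)^N\ge1/3$. Therefore $N(1-\Phi(t))\le\ln3$, and
$$
\varepsilon\ge\frac{1-\Phi(t)}{9}=k^{-1-o(1)} .\qquad∎
$$
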